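# A fast decorrelation bound for Vaidya walk based on barycentric subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vaidya walk, introduced by Chen, Dwivedi, Wainwright and Yu, samples from a polytope with $m$ constraints in $\mathbb{R}^n$ and mixes in $\mathcal{O}(m^{1/2}n^{3/2})$ steps from a warm start. We ask how much the walk remembers about its starting point well before that time. We prove that on every polytope, from all but a small fraction of starting points, $\widetilde{\mathcal{O}}(\sqrt{mn})$ steps bring the walk within Wasserstein distance $\epsilon\sqrt n$ of the uniform distribution in isotropic coordinates, for any fixed $\epsilon>0$. The autocorrelation averaged over directions decays on the same time scale. This scale is a factor $n$ below the mixing bound, and it is optimal up to logarithmic factors: the hypercube with repeated constraints is a worst case. The proof rests on a new isoperimetric inequality for small subsets of a polytope, which also improves the total-variation mixing bound from a typical point by a factor $\sqrt n$.

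## 1 Introduction

A mixing time guarantee says when every statistic of a Markov chain has forgotten the initial state, so it is governed by the slowest statistic. In practice one often keeps many states of a single run, and judges them by the autocorrelations and marginals of their coordinates. These two standards can differ greatly in high dimensions, since one slow direction is enough to delay mixing.

For walks derived from interior point methods, the theory has concentrated on the first standard. On a polytope with $m$ constraints in $\mathbb{R}^n$, Dikin walk mixes in $\mathcal{O}(mn)$ steps from a warm start [KN12]. Chen et al. [CDWY17] introduced Vaidya walk and reduced this to $\mathcal{O}(m^{1/2}n^{3/2})$. When the start is a single point, their bound is larger by a further factor of $n$.

The experiments in that paper use the second standard. They repeat the constraints of a square, track the probability of one slab, and observe a time close to $\sqrt m$. From this agreement with their theorem, the authors suggest that the hypercube may be the worst case. However, near the center of an $n$-dimensional hypercube with evenly repeated constraints, a proposal moves each coordinate by about $(mn)^{-1/4}$. The natural time scale of the experiment is therefore $\sqrt{mn}$, which is $n$ times smaller than the theorem's. A simulation in the plane cannot separate the two. This leads to our question: *on an arbitrary polytope, has Vaidya walk already forgotten most of its starting point after about $\sqrt{mn}$ steps?*

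We show that it has, up to logarithmic factors. We make no assumption on the polytope and no change to the algorithm. After $t\sqrt{mn}$ steps from a typical point, the law of the walk is close to an $M$-warm distribution with $\log M=\widetilde{\mathcal{O}}(1+n/t^{1/3})$. Wasserstein and autocorrelation bounds follow, and they show that the hypercube is indeed a worst case by the second standard. The main tool is geometric. Outside an exceptional region, subsets of a polytope of measure $e^{-L}$ expand in the cross-ratio distance at rate $\widetilde\Omega(L^2/n)$, whereas earlier analyses use a constant rate.

Section 2 recalls the walk and reviews earlier work. Section 3 states the results and the matching example. Section 4 contains the main proof, and Section 5 discusses applications and open questions. The consequences of the main theorem are proved in the appendices.

**Notation:** The letters $c,C$ denote positive universal constants, whose values may change between lines. The symbols $\widetilde{\mathcal{O}}$ and $\widetilde\Omega$ hide powers of $\log m$. The polytope $\mathcal K=\{x: a_i^\top x\le b_i,\ i\in[m]\}$ is bounded with nonempty interior, so that $m\ge n+1$. We write $\Pi$ for its uniform distribution and $s_i(x)=b_i-a_i^\top x$ for the slacks. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\Pi)$. All sets are Borel.

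## 2 Background and problem setting

We first collect the facts about the walk that we need, then define our measures of decorrelation and compare with known rates.

### 2.1 Vaidya walk

For $x\in\mathrm{int}(\mathcal K)$, define

$$H_x=\sum_{i=1}^m\frac{a_ia_i^\top}{s_i(x)^2},\qquad \sigma_{x,i}=\frac{a_i^\top H_x^{-1}a_i}{s_i(x)^2},\qquad V_x=\sum_{i=1}^m\Big(\sigma_{x,i}+\frac nm\Big)\frac{a_ia_i^\top}{s_i(x)^2}.$$

The weights $\sigma_{x,i}+n/m$ are positive and sum to $2n$. The walk proposes from $\mathcal N(x,r^2V_x^{-1}/\sqrt{mn})$ with $r=1/9000$, and applies the Metropolis filter for $\Pi$. Let $\mathcal T$ be the resulting kernel. Vaidya walk is its lazy version $\mathcal Q=(I+\mathcal T)/2$, and $\mathcal Q^k_x$ denotes the law after $k$ steps from $x$. The operator $\mathcal Q$ is self-adjoint on $L^2(\Pi)$ with spectrum in $[0,1]$.

If $p,x,y,q$ lie in this order on a chord with endpoints $p,q$, the cross-ratio is

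$$d_{\mathcal K}(x,y)=\frac{|p-q|\,|x-y|}{|p-x|\,|q-y|}.$$

Put $k_*=m^{1/2}n^{3/2}$. We use the following results of Chen et al. [CDWY17, Theorem 1, Lemma 3 and Sections 4.4–4.5]; see also the journal version [CDWY18].

- **(V1)** For some universal $c_0\in(0,1]$ and $\Delta=c_0/\sqrt{k_*}$, we have $\|\mathcal T_x-\mathcal T_y\|_{\rm TV}\le 11/12$ whenever $d_{\mathcal K}(x,y)<\Delta$.
- **(V2)** For every $x\in\mathrm{int}(\mathcal K)$, we have $\mathcal T_x(\{x\})\le1/2$.
- **(V3)** The spectral gap of $\mathcal Q$ is at least $c/k_*$. From an $M$-warm start, the TV distance to $\Pi$ is at most $\delta$ after $Ck_*\log(M/\delta)$ steps.

### 2.2 Measures of decorrelation

The walk is affine invariant. For the analysis we may therefore use coordinates in which $\Pi$ has mean zero and identity covariance. In these coordinates, $\mathcal K$ contains the unit ball and lies in the ball of radius $n+1$ [KLS95, Theorem 4.1].

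We call a distribution $\nu$ *$(M,\delta)$-warm* if

$$\nu(\mathcal S)\le M\,\Pi(\mathcal S)+\delta\qquad\text{for every set }\mathcal S .$$

The case $\delta=0$ is the usual notion of $M$-warmness. The inequality extends from indicators to functions with values in $[0,1]$, so it is preserved by steps of the walk.

Let $W_1$ be the Wasserstein distance with Euclidean cost, and let $X_0,X_1,\ldots$ be the walk with $X_0\sim\Pi$. Define

$$\mathsf W_k^2=\frac1n\int W_1(\mathcal Q_x^k,\Pi)^2\,d\Pi(x),\qquad \rho_k=\frac1n\,\mathbb E\big[X_0^\top X_k\big].$$

The normalization reflects the fact that two independent samples have mean squared distance $2n$. The number $\rho_k$ is the lag-$k$ autocorrelation averaged over any $n$ uncorrelated linear functionals. It is nonnegative and non-increasing in $k$.

### 2.3 Sampling from polytopes

The standard analyses of Dikin walk [KN12, SV16] and Vaidya walk use Lovász's cross-ratio inequality [Lov99], which gives the same relative expansion for all sets of measure below $1/2$. Later work improved the local metric and the analysis of the filter. With John or Lewis weights, the warm-start bound fell to $\widetilde{\mathcal O}(n^{5/2})$ [CDWY18], then to $\widetilde{\mathcal O}(n^{9/4})$ [Koo26], and recently to $\widetilde{\mathcal O}(n^2)$ [CK26, Lu26]. All these rates are at least quadratic in $n$.

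The closest earlier gains of a factor $n$ require special structure. Narayanan [Nar16] obtains one for products of polytopes with few constraints. Jiang and Chen [JC24] obtain one when few constraints meet the bulk of the target. Other works change the algorithm, by annealing to remove the warm start [KV24] or by designing a different sampler [GSTY26].

To our knowledge, the best available bounds for the quantities in Table 1, for Vaidya walk on a general polytope, are those implied by the original analysis.

| **Quantity** | **From [CDWY17]** | **This paper** |
|---|---|---|
| Steps until $\mathsf W_k\le\epsilon$ | $m^{1/2}n^{5/2}$ | $m^{1/2}n^{1/2}$ (optimal) |
| Steps until $\rho_k\le\epsilon$ | $m^{1/2}n^{3/2}$ | $m^{1/2}n^{1/2}$ (optimal) |
| Integrated autocorrelation $\sum_k\rho_k$ | $m^{1/2}n^{3/2}$ | $m^{1/2}n^{7/6}$ |
| TV mixing time from a typical point | $m^{1/2}n^{5/2}$ | $m^{1/2}n^{2}$ |

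**Table 1.** Bounds for Vaidya walk on arbitrary polytopes, for a fixed small $\epsilon$ and up to powers of $\log m$.

## 3 Vaidya walk and decorrelation

In this section, we state the main theorem and its consequences, and then show that their time scale cannot be improved.

### 3.1 Bound on warmness

**Theorem 1.** *For every polytope $\mathcal K$ and $\delta\in(0,1/2]$, there is a set $\mathcal X$ with $\Pi(\mathcal X)\ge1-\delta$ such that, for all $x\in\mathcal X$ and $k\ge20\log(m/\delta)$, the law $\mathcal Q_x^k$ is $(M_k,\delta)$-warm, where*

$$\log M_k= C\log^2\frac m\delta+Cn\left(\frac{\sqrt{mn}\,\log^4(m/\delta)}{k}\right)^{1/3}.$$

We prove this in Section 4.4. After the first move, the logarithm of the warmness is $\widetilde{\mathcal O}(n)$. The spectral gap only guarantees that it falls by a constant every $k_*$ steps. Theorem 1 shows that it falls to a small fraction of $n$ within $\widetilde{\mathcal O}(k_*/n)$ steps. Combining the two rates gives the following.

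**Corollary 1.** *For all $x\in\mathcal X$ and $k\ge Cm^{1/2}n^2\log^2(m/\delta)$, we have $\|\mathcal Q^k_x-\Pi\|_{\rm TV}\le2\delta$.*

### 3.2 Bounds on Wasserstein distance and autocorrelation

**Theorem 2.** *For every polytope and every $k\ge1$,*

$$\rho_{2k}\le\mathsf W_k^2\le C\log^4(2m)\left[\Big(\frac{\sqrt{mn}}{k}\Big)^{1/3}+\frac1n\right].$$

**Corollary 2.** *For every polytope and every $k\ge1$,*

$$\rho_k\le C\log^4(2m)\Big(\frac{\sqrt{mn}}k\Big)^{1/3},\qquad\text{and}\qquad\sum_{j\ge0}\rho_j\le Cm^{1/2}n^{7/6}\log^4(2m).$$

Theorem 2 is proved in Appendix A, and both corollaries in Appendix B. At fixed accuracy, the term $1/n$ in Theorem 2 matters only when $n=\mathcal O(\log^4m)$. In that range, Corollary 1 already gives the rate $\widetilde{\mathcal O}(\sqrt{mn})$.

### 3.3 The hypercube with repeated constraints

Let $m\ge4n$ and $1\le d\le n$. Describe $[-1,1]^n$ by listing each facet once, and then sharing the remaining $m-2n$ constraints as evenly as possible among the facets $x_j=\pm1$ with $j\le d$. Each of these $2d$ facets then appears at least $m/(4d)$ times.

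**Proposition 1.** *For this description, each of the first $d$ coordinates has lag-$k$ autocorrelation at least $1/2$ whenever $k\le k_*/d$. In particular, $\rho_k\ge d/(2n)$ for such $k$.*

*Proof.* The matrix $V_x$ is diagonal, and for $j\le d$,

$$(V_x)_{jj}\ge\frac nm\cdot\frac m{4d}\left[\frac1{(1-x_j)^2}+\frac1{(1+x_j)^2}\right]\ge\frac n{2d}.$$

The mean squared change of coordinate $j$ in one step is therefore at most $2r^2d/k_*$. Its variance is $1/3$, so its lag-one autocorrelation is at least $1-3r^2d/k_*$. Integrating $z^k\ge1-k(1-z)$ against its spectral measure on $[0,1]$ bounds the lag-$k$ autocorrelation below by $1-3r^2kd/k_*\ge1/2$. The other coordinates have nonnegative autocorrelation. □

For $d=n$, which is the construction used in the experiments of Chen et al., we get $\mathsf W_k^2\ge\rho_{2k}\ge1/2$ up to $k=\sqrt{mn}/2$. By Theorem 2, no polytope is slower at fixed accuracy by more than logarithmic factors. For $d=1$, one coordinate stays correlated for $k_*$ steps. The average over directions is therefore necessary.

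## 4 Analysis of Vaidya walk

Section 4.1 reduces the decay of warmness to the expansion of small sets. Section 4.2 states the geometric results that supply this expansion, and Section 4.3 explains their idea. We prove Theorem 1 in Section 4.4 and the three lemmas in Sections 4.5–4.7.

### 4.1 A general method to bound warmness

Using the better expansion of small sets goes back to Lovász and Kannan [LK99]. We use the spectral profile form of the argument [GMT06], restricted to a set of high probability as in the paper [CDWY20]. For $\mathcal S\subseteq\mathrm{int}(\mathcal K)$, let

$$\mathcal S^\Delta=\{z\in\mathrm{int}(\mathcal K): d_{\mathcal K}(x,z)<\Delta\text{ for some }x\in\mathcal S\}.$$

**Lemma 1.** *Assume (V1). Let $\mathcal G\subseteq\mathrm{int}(\mathcal K)$, and let $L_-,L_+,\gamma>0$ satisfy $\gamma L_+^2\le1$. Suppose that*

$$\Pi(\mathcal S^\Delta)\ge(1+\gamma L^2)\,\Pi(\mathcal S)\tag{1}$$

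*whenever $L_-\le L\le L_+$, $\mathcal S\subseteq\mathcal G$ and $\Pi(\mathcal S)\le e^{-L}$. Let $f_0\ge0$ vanish outside $\mathcal G$, with $\int f_0\,d\Pi\le1$ and $\|f_0\|^2\le4e^{L_+}$. Then the functions $f_{k+1}=\mathbf 1_{\mathcal G}\,\mathcal Qf_k$ satisfy*

$$\|f_k\|^2\le4\exp\big(L_-+40(\gamma^2k)^{-1/3}\big)\qquad\text{for all }k\ge1.$$

By reversibility, $f_k$ is the density with respect to $\Pi$ of the walk started from $f_0$ and killed on leaving $\mathcal G$.

### 4.2 Some auxiliary results

The first result divides most of the polytope into large convex cells. Within a cell, all slacks are determined up to a moderate factor, apart from exceptional points.

**Lemma 2.** *Let $\ell\ge\log(4m)$, and let $z_0$ be the centroid of $\mathcal K$. There are sets $\mathcal G\subseteq\mathcal G_0\subseteq\mathrm{int}(\mathcal K)$ with $\Pi(\mathcal G)\ge1-e^{-\ell}$ such that*

*(a) $s_i(x)\ge e^{-3\ell}s_i(z_0)$ for all $x\in\mathcal G$ and $i\in[m]$.*

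*Moreover, for each integer $j$ with $\ell\le j\le n$, the set $\mathcal G$ is covered by finitely many convex sets $\mathcal C\subseteq\mathcal K$ with disjoint interiors, each of which satisfies*

*(b) $\Pi(\mathcal C\cap\mathcal G_0)\ge e^{-4j\ell}$, and*

*(c) $s_i(y)\le1400\,(n\ell/j)\,s_i(x)$ for all $x,y\in\mathcal C\cap\mathcal G_0$ and $i\in[m]$.*

The second result is our isoperimetric inequality.

**Lemma 3.** *Let $\ell$ and $\mathcal G$ be as in Lemma 2, and let $\Delta\in(0,1]$. If $16\ell^2\le L\le8n\ell$ and $\mathcal S\subseteq\mathcal G$ has $\Pi(\mathcal S)\le e^{-L}$, then*

$$\Pi(\mathcal S^\Delta)\ge\Pi(\mathcal S)\,\exp\left(\frac{\Delta L^2}{10^6\,n\ell^2}\right).$$

### 4.3 Polytopes vs general convex sets

A classical way to expand a small set is to move it a fraction $t$ of the way towards the whole body. By the Brunn–Minkowski inequality, a set of measure $e^{-L}$ then grows by a factor of at least $e^{tL}$. This yields Euclidean log-isoperimetric inequalities; see the papers [Bob99, KLM06]. In the cross-ratio distance, such a move is expensive. A typical point of the hypercube has a slack of order $1/n$, so $t$ must be of order $\Delta/n$, and the gain from smallness is lost.

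On the hypercube, the remedy is to record which $j$ slacks are smallest and roughly how large they are. This costs $\widetilde{\mathcal O}(j)$ bits, and it allows moves $j$ times longer among points with the same record. On a general polytope the same record is insufficient, because the $j$ smallest slacks may all belong to near-copies of one constraint. We instead record the first $j$ faces of the flag of the point in the barycentric subdivision. The barycentric coordinates have the same law on every polytope, which makes the argument uniform.

The number of facets enters through the cost $\log m$ of naming each face and through a union bound. Some dependence on it is needed. Most of the unit ball lies within $\mathcal O(1/n)$ of the sphere, where cross-ratio distance one permits an angular move of only $\mathcal O(n^{-1/2})$. A cap of this shell with measure $e^{-n}$ thus grows by $e^{\mathcal O(\sqrt n)}$, compared with $e^{\widetilde\Omega(n)}$ in Lemma 3.

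### 4.4 Proof of Theorem 1

Set $\ell=20\log(m/\delta)$ and $N=\lceil(m/\delta)^4\rceil$, and take $\mathcal G$ from Lemma 2. We proceed in three steps: (A) choose the starting points, (B) bound the density after the first move, and (C) apply Lemmas 1 and 3.

**Step (A):** Let $\mathcal X$ be the set of starting points for which the probability of being outside $\mathcal G$ at one of the times $0,\ldots,N$ is at most $\delta/4$. In particular, $\mathcal X\subseteq\mathcal G$. By stationarity and Markov's inequality,

$$\Pi(\mathcal K\setminus\mathcal X)\le\frac4\delta(N+1)e^{-\ell}\le\delta.$$

**Step (B):** Fix $x\in\mathcal X$. Since $\mathcal K$ contains the unit ball about its centroid, Lemma 2(a) gives $s_i(x)\ge e^{-3\ell}|a_i|$. Hence $\operatorname{trace}(V_x)\le2ne^{6\ell}$ and $\det V_x\le(2e^{6\ell})^n$. Also $\operatorname{vol}(\mathcal K)\le(2n+2)^n\le(2m)^n$. The proposal density on $\mathcal K$, relative to $\Pi$, is therefore at most

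$$\operatorname{vol}(\mathcal K)\Big(\frac{\sqrt{mn}}{2\pi r^2}\Big)^{n/2}\sqrt{\det V_x}\le\Big(\frac{2m^{3/2}e^{3\ell}}r\Big)^n\le e^{6n\ell},\tag{2}$$

where we used $e^\ell\ge\max\{4m,1/r\}$.

Let $\tau$ be the time of the first move away from $x$. The position at that time is independent of $\tau$. By (V2) and (2), its density with respect to $\Pi$ is at most $2e^{6n\ell}$. Let $f_0$ be this density multiplied by $\mathbf 1_{\mathcal G}$, so that $\|f_0\|^2\le2e^{6n\ell}$.

**Step (C):** By Lemma 3, hypothesis (1) holds with

$$L_-=16\ell^2,\qquad L_+=8n\ell,\qquad\gamma=\frac{\Delta}{10^6n\ell^2}.$$

Since $\Delta\le1/n$, we have $\gamma L_+^2\le1$. Since $\Delta^{-2}=c_0^{-2}n\sqrt{mn}$, Lemma 1 gives

$$\|f_k\|^2\le4\exp\left(16\ell^2+Cn\big(\ell^4\sqrt{mn}/k\big)^{1/3}\right).\tag{3}$$

Now let $\ell\le k\le N$. By (V2), we have $\mathbb P[\tau>k/2]\le(3/4)^{\lfloor k/2\rfloor}\le\delta/4$. Thus, with probability at least $1-\delta/2$, we have $\tau\le k/2$ and the walk stays in $\mathcal G$ up to time $k$. On this event, the position at time $k$ has density $h=\sum_{t\le k/2}\mathbb P[\tau=t]f_{k-t}$. For every set $\mathcal S$,

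$$\mathcal Q^k_x(\mathcal S)\le\frac\delta2+\|h\|\sqrt{\Pi(\mathcal S)}\le\delta+\frac{\|h\|^2}{2\delta}\,\Pi(\mathcal S).$$

Each index $k-t$ is at least $k/2$, so (3) and the triangle inequality prove the claim for $k\le N$.

Finally, $N\ge n^3\sqrt{mn}$, so $\log M_N\le C\ell^2$. Further steps preserve $(M_N,\delta)$-warmness. Enlarging $C$ gives the claim for $k>N$. □

### 4.5 Proof of Lemma 1

We first bound the flow $\Phi(\mathcal S)=\int_{\mathcal S}\mathcal Q_x(\mathcal S^c)\,d\Pi(x)$ for $\mathcal S$ and $L$ as in (1). Define

$$\mathcal S_1=\{x\in\mathcal S:\mathcal T_x(\mathcal S^c)<\tfrac1{24}\},\qquad\mathcal S_2=\{y\notin\mathcal S:\mathcal T_y(\mathcal S)<\tfrac1{24}\},$$

and let $\mathcal S_3$ be the rest of $\mathrm{int}(\mathcal K)$. By reversibility,

$$4\Phi(\mathcal S)=\int_{\mathcal S}\mathcal T_x(\mathcal S^c)\,d\Pi+\int_{\mathcal S^c}\mathcal T_y(\mathcal S)\,d\Pi\ge\frac{\Pi(\mathcal S_3)}{24}.$$

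By (V1), the set $\mathcal S_1^\Delta$ does not meet $\mathcal S_2$. Hence $\mathcal S_3$ contains both $\mathcal S\setminus\mathcal S_1$ and $\mathcal S_1^\Delta\setminus\mathcal S_1$. Applying (1) to $\mathcal S_1$ and using $\gamma L^2\le1$, we get $\Pi(\mathcal S_3)\ge\gamma L^2\,\Pi(\mathcal S)/2$. Therefore

$$\Phi(\mathcal S)\ge\phi(L)\,\Pi(\mathcal S),\qquad\text{where }\phi(L)=\gamma L^2/192.\tag{4}$$

Write $\|f_k\|^2=4e^{L_k}$. The sequence $L_k$ is non-increasing and starts at or below $L_+$. Suppose that $L_k\ge L_-$, and put $g=(f_k-e^{L_k})_+$. The set $\{g>0\}$ lies in $\mathcal G$ and has measure at most $e^{-L_k}$, by Markov's inequality. From $g^2\ge f_k^2-2e^{L_k}f_k$ we obtain $\|g\|^2\ge\|f_k\|^2/2$.

Let $\mathcal E(g)=\frac12\mathbb E(g(X_0)-g(X_1))^2$. Applying (4) to the level sets of $g^2$, and then the Cauchy–Schwarz inequality, we find that

$$\phi(L_k)\|g\|^2\le\int_0^\infty\Phi(\{g^2>t\})\,dt=\tfrac12\mathbb E\big|g(X_0)^2-g(X_1)^2\big|\le\sqrt{2\mathcal E(g)}\,\|g\|.$$

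Thus $\mathcal E(f_k)\ge\mathcal E(g)\ge\phi(L_k)^2\|f_k\|^2/4$. Because $0\preceq\mathcal Q\preceq I$,

$$\|f_{k+1}\|^2\le\langle f_k,\mathcal Qf_k\rangle=\|f_k\|^2-\mathcal E(f_k).$$

It follows that $L_{k+1}\le L_k-\alpha L_k^4$, with $\alpha=\gamma^2/(4\cdot192^2)$.

If $L_k\ge L_-$, this recursion holds at every earlier index $i$. Convexity of $z\mapsto z^{-3}$ then gives $L_{i+1}^{-3}-L_i^{-3}\ge3\alpha$ for all $i<k$. Hence $L_k\le(3\alpha k)^{-1/3}\le40(\gamma^2k)^{-1/3}$. If $L_k<L_-$, the claim is immediate. □

### 4.6 Proof of Lemma 2

A *flag* is a chain of faces $\mathcal K=F_0\supset F_1\supset\cdots\supset F_n$ with $\dim F_l=n-l$. Let $z_l$ be the centroid of the uniform distribution on $F_l$. The simplices $\operatorname{conv}(z_0,\ldots,z_n)$, taken over all flags, triangulate $\mathcal K$. Flag simplices are a familiar tool in Hilbert geometry; see, e.g., the paper [VW21].

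Almost every $x\in\mathcal K$ is interior to exactly one of these simplices, and we consider only such points. Write

$$x=\sum_{l=0}^n\lambda_lz_l,\qquad y_l=\frac{\sum_{p\ge l}\lambda_pz_p}{\sum_{p\ge l}\lambda_p}\in F_l.$$

For $x\sim\Pi$ we use two facts. First, $(\lambda_0,\ldots,\lambda_n)$ is uniform on the standard simplex. Second, given $F_1,\ldots,F_l$, the point $y_l$ is uniform on $F_l$. To see the second, note that $x$ is then uniform on the iterated pyramid $\operatorname{conv}(z_0,\ldots,z_{l-1},F_l)$. The parametrization of this pyramid by $(\lambda_0,\ldots,\lambda_{l-1},y_l)$ has Jacobian proportional to $(1-\sum_{p<l}\lambda_p)^{n-l}$, which does not depend on $y_l$.

**The set $\mathcal G_0$:** Let $\mathcal G_0$ consist of the points satisfying

$$s_i(y_l)\le9\ell\,s_i(z_l)\quad\text{for all }i\in[m]\text{ and }0\le l<n,\tag{5a}$$

$$\lambda_l>e^{-3\ell}\quad\text{for all }0\le l<n,\tag{5b}$$

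$$\lambda_0+\cdots+\lambda_{j-1}\ge\frac j{e^4n}\quad\text{for all integers }\ell\le j\le n.\tag{5c}$$

We claim that each individual inequality in (5a) and (5c) fails with probability at most $e^{-3\ell}$, and each one in (5b) with probability at most $ne^{-3\ell}$.

For (5a), condition on $F_1,\ldots,F_l$. The variable $Z=s_i(y_l)$ is nonnegative with mean $s_i(z_l)$, and we may assume that this mean is positive. By the Brunn–Minkowski inequality, $t\mapsto\mathbb P[Z\ge t\,\mathbb EZ]$ is log-concave. It equals $1$ at $t=0$ and is at most $1/e$ at $t=e$. It is thus at most $e^{-t/e}$ for $t\ge e$, and we take $t=9\ell$.

For (5b), the density of $\lambda_l$ is at most $n$. For (5c), the partial sum is distributed as the $j$-th smallest of $n$ independent uniform variables on $[0,1]$. The failure probability is therefore at most $\binom nj(j/(e^4n))^j\le e^{-3j}\le e^{-3\ell}$.

Since $n\le m\le e^\ell/4$, a union bound gives $\Pi(\mathcal K\setminus\mathcal G_0)\le3m^2e^{-3\ell}\le e^{-\ell}/4$.

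**The cells and the set $\mathcal G$:** A *cell of level $j$* is obtained by prescribing the faces $F_1,\ldots,F_j$ and the integers $\lfloor\log(1/\lambda_l)\rfloor$ for $l<j$. The coordinates $\lambda_0,\ldots,\lambda_{j-1}$ are affine functions on the pyramid $\operatorname{conv}(z_0,\ldots,z_{j-1},F_j)$. A cell is thus the intersection of this pyramid with $j$ slabs, and is convex. Distinct cells of one level have disjoint interiors.

Every face has at most $m$ facets. On $\mathcal G_0$, each prescribed integer takes at most $3\ell+1\le e^\ell$ values. Consequently, at most $e^{2j\ell}$ cells of level $j$ meet $\mathcal G_0$.

Call a cell $\mathcal C$ of level $j\in[\ell,n]$ *light* if $\Pi(\mathcal C\cap\mathcal G_0)<e^{-4j\ell}$. Let $\mathcal G$ be the set of points of $\mathcal G_0$ that lie in no light cell. Then

$$\Pi(\mathcal G_0\setminus\mathcal G)\le\sum_{j=1}^ne^{-2j\ell}\le ne^{-2\ell}\le e^{-\ell}/4,$$

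so $\Pi(\mathcal G)\ge1-e^{-\ell}$.

**Parts (a) and (b):** Part (a) follows from $s_i(x)\ge\lambda_0s_i(z_0)$ and (5b). The cells of level $j$ that are not light cover $\mathcal G$ and satisfy (b).

**Part (c):** For $x\in\mathcal G_0$, let $o_i(x)=\sum_{l<j}\lambda_ls_i(z_l)$, so that $0\le o_i(x)\le s_i(x)$. For every $l<j$, condition (5a) gives

$$s_i(x)-o_i(x)=\sum_{p\ge j}\lambda_ps_i(z_p)\le s_i(y_l)\le9\ell\,s_i(z_l).$$

Multiply by $\lambda_l$, sum over $l<j$, and use (5c). This gives

$$s_i(x)\le\Big(1+\frac{9e^4n\ell}j\Big)o_i(x)\le\frac{500\,n\ell}j\,o_i(x).$$

If $x$ and $y$ lie in the same cell, they share $z_0,\ldots,z_{j-1}$, and their first $j$ coordinates agree up to a factor $e$. Hence $o_i(y)\le e\,o_i(x)\le e\,s_i(x)$. Applying the last display to $y$ proves (c). □

### 4.7 Proof of Lemma 3

We first relate slacks to the cross-ratio. Suppose that $|s_i(w)/s_i(x)-1|\le\eta\le1/2$ for all $i$. Then both points $x\pm(w-x)/\eta$ lie in $\mathcal K$. In units of $|x-w|$, the chord through $x$ and $w$ extends by lengths $A\ge1/\eta$ beyond $x$ and $B\ge1/\eta-1$ beyond $w$. Therefore

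$$d_{\mathcal K}(x,w)=\frac1A+\frac1B+\frac1{AB}\le\frac{2\eta}{1-\eta}\le4\eta.\tag{6}$$

Now take $j=\lfloor L/(8\ell)\rfloor$, so that $\ell\le L/(16\ell)\le j\le n$. Put $\Lambda=1400\,n\ell/j$ and $t=\Delta/(5\Lambda)$. For each cell $\mathcal C$ of level $j$ that meets $\mathcal S$, define

$$\mathcal S_{\mathcal C}=(1-t)(\mathcal S\cap\mathcal C)+t\,(\mathcal G_0\cap\mathcal C).$$

This set is Lebesgue measurable, and it lies in $\mathcal C$ by convexity. If $w=(1-t)x+ty$ is one of its points, Lemma 2(c) gives $|s_i(w)/s_i(x)-1|\le t\Lambda=\Delta/5$. Hence (6) shows that $\mathcal S_{\mathcal C}\subseteq\mathcal S^\Delta$. By the Brunn–Minkowski inequality and Lemma 2(b),

$$\Pi(\mathcal S_{\mathcal C})\ge\Pi(\mathcal S\cap\mathcal C)^{1-t}\,\Pi(\mathcal G_0\cap\mathcal C)^t\ge\Pi(\mathcal S\cap\mathcal C)\,e^{t(L-4j\ell)}\ge\Pi(\mathcal S\cap\mathcal C)\,e^{tL/2}.$$

The cells overlap only in null sets, so we may sum over them. Finally,

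$$\frac{tL}2=\frac{\Delta Lj}{14000\,n\ell}\ge\frac{\Delta L^2}{10^6\,n\ell^2},$$

which completes the proof. □

## 5 Discussion

We close with some uses of the bounds and the questions that they leave open.

### 5.1 Applications

The matrix $\mathbb E[X_0X_k^\top]$ is positive semidefinite with trace $n\rho_k$. By Corollary 2, after $t\sqrt{mn}$ steps it has only $\widetilde{\mathcal O}(n/t^{1/3})$ eigenvalues above any fixed threshold. Slow directions can exist, but they are few on every polytope.

For estimating the centroid from a single stationary run, the same corollary gives, in isotropic coordinates,

$$\mathbb E\Big|\frac1N\sum_{k=1}^NX_k\Big|^2\le\frac{2n}N\sum_{k=0}^{N-1}\rho_k\le Cn\log^4(2m)\,\min\left\{\Big(\frac{\sqrt{mn}}N\Big)^{1/3},\ \frac{m^{1/2}n^{7/6}}N\right\}.$$

An $M$-warm start multiplies this bound by at most $M$. A run of $\widetilde{\mathcal O}(\sqrt{mn})$ steps thus estimates the means of most coordinates to a small fraction of their standard deviations.

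### 5.2 Extensions

The proofs of Theorems 1 and 2 use only reversibility, laziness, (V1), (V2) and the density bound (2). Dikin walk has these properties with $\Delta$ of order $(mn)^{-1/2}$ [SV16], so both theorems hold for it with $m$ in place of $\sqrt{mn}$. Any weighted walk that has them with $\Delta^{-2}=\widetilde{\mathcal O}(n^2)$ would decorrelate in $\widetilde{\mathcal O}(n)$ steps. The walks studied in the papers [CK26, Lu26] are natural candidates.

We have determined the time scale of decorrelation, but not the exact rate of decay. At time $t\sqrt{mn}$ with $1\le t\le n$, the worst-case value of $\rho_k$ lies between $c/t$, by Proposition 1, and $\widetilde{\mathcal O}(t^{-1/3})$. Improving the rate $L^2/n$ in Lemma 3 to $L$ would close this gap and would strengthen the last two rows of Table 1.

Our results also concern typical starting points. A draw from an $M$-warm distribution lies in $\mathcal X$ with probability at least $1-M\delta$, but we make no claim about a prescribed point such as the analytic center.

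# A Proof of Theorem 2

The next lemma gives Gaussian tails for all Lipschitz functions outside one small set. Its proof adapts the argument of Eldan and Lehec [EL14] for norms.

**Lemma 4.** *Let $\delta\in(0,1/2]$, $H\ge\log(4/\delta)$ and $R=C\sqrt H\log(2n/\delta)$. There is a set $\mathcal B$ with $\Pi(\mathcal B)\le\delta$ such that every 1-Lipschitz $f$ with $\int f\,d\Pi=0$ satisfies $\Pi(\{f>R\}\setminus\mathcal B)\le e^{-H}$.*

*Proof.* Start with $\mathcal B=\emptyset$. While some $f$ violates the conclusion, add $\{f>R\}$ to $\mathcal B$. Each addition increases the measure by more than $e^{-H}$, so the process stops after fewer than $e^H$ functions $f_1,f_2,\ldots$ have been chosen. It remains to bound $\Pi(\mathcal B)$.

We use stochastic localization [Eld13, LV17]. This is a random family of probability measures $\mu_t$, with $\mu_0=\Pi$, whose densities relative to $\Pi$ are proportional to $e^{\theta_t^\top x-t|x|^2/2}$. For bounded $f$, the process $Y_t=\int f\,d\mu_t$ is a continuous martingale with

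$$d[Y]_t=|\operatorname{Cov}_{\mu_t}(f,x)|^2\,dt\le\|A_t\|_{\rm op}\operatorname{Var}_{\mu_t}(f)\,dt,$$

where $A_t$ is the covariance of $\mu_t$. We need two known facts.

- For isotropic log-concave $\Pi$ and $T\le c/\log^2(2n)$, we have $\sup_{t\le T}\|A_t\|_{\rm op}\le2$ with probability at least $1-e^{-c/T}$ [KL25].
- The measure $\mu_t$ is $t$-strongly log-concave. Under it, a 1-Lipschitz function has variance at most $1/t$, and exceeds its mean by $u$ with probability at most $e^{-tu^2/2}$ [Led01].

Choose $T=c'/\log^2(2n/\delta)\le1$ with $c'$ small enough that the event in the first fact fails with probability at most $\delta/2$. On that event, the martingale of each $f_j$ has

$$[Y]_T\le\int_0^12\min\{2n,1/t\}\,dt=2+2\log(2n)=:v.$$

Draw $X$ from $\mu_T$, so that $X\sim\Pi$ unconditionally, and write $f_j(X)=Y_T+(f_j(X)-Y_T)$. Apply the exponential martingale inequality to the first term and the second fact to the other. A union bound gives

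$$\Pi(\mathcal B)\le\frac\delta2+e^H\Big(e^{-R^2/(8v)}+e^{-TR^2/8}\Big)\le\frac\delta2+2e^{-H}\le\delta,$$

provided the constant in $R$ is large enough. □

We now prove the theorem. By Kantorovich–Rubinstein duality,

$$w(x):=W_1(\mathcal Q^k_x,\Pi)=\sup_f\int f\,d\mathcal Q_x^k,$$

where $f$ ranges over 1-Lipschitz functions with mean zero under $\Pi$. Taking $f$ linear gives $w(x)\ge|\mathbb E[X_k\mid X_0=x]|$. By reversibility, $n\rho_{2k}=\mathbb E|\mathbb E[X_k\mid X_0]|^2$, so $\rho_{2k}\le\mathsf W_k^2$.

Set $\delta=(2m)^{-2}$. The independent coupling shows that $\mathsf W_k^2\le2$, which settles the case $k<20\log(m/\delta)$. Otherwise, apply Theorem 1, and apply Lemma 4 with $H=\log(4M_k/\delta)$. For $x\in\mathcal X$ and every $f$ as above,

$$\mathcal Q^k_x(f>R)\le\mathcal Q^k_x(\mathcal B)+M_ke^{-H}+\delta\le\mathcal Q^k_x(\mathcal B)+2\delta.$$

The diameter of $\mathcal K$ is at most $2m$, so $f\le2m$ on $\mathcal K$. Hence

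$$w(x)^2\le R^2+4m^2\big(\mathcal Q^k_x(\mathcal B)+2\delta\big)\quad\text{for }x\in\mathcal X,$$

and $w(x)^2\le4m^2$ elsewhere. Stationarity gives $\int\mathcal Q^k_x(\mathcal B)\,d\Pi(x)\le\delta$. Therefore

$$n\mathsf W_k^2\le R^2+16m^2\delta\le C\log^2(2m)\log(4M_k/\delta).$$

Substituting the value of $M_k$ completes the proof. □

# B Proofs of the corollaries

### B.1 Proof of Corollary 1

Take $k_1=\lceil20m^{1/2}n^2\log(m/\delta)\rceil$. By Theorem 1, the law $\nu=\mathcal Q_x^{k_1}$ is $(M,\delta)$-warm with $\log M\le C\sqrt n\log^2(m/\delta)$. The measure $\min\{\nu,M\Pi\}$ has mass at least $1-\delta$. Its normalization is $2M$-warm and within TV distance $\delta$ of $\nu$. By (V3), a further $Ck_*\log(2M/\delta)$ steps suffice. □

### B.2 Proof of Corollary 2

The first bound is trivial for $k=1$. For $2\le k\le n^3\sqrt{mn}$, it follows from Theorem 2 and the monotonicity of $\rho_k$, since $1/n\le(\sqrt{mn}/k)^{1/3}$. For larger $k$, property (V3) gives

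$$\rho_k\le e^{-ck/k_*}\le Ck_*/k\le C(\sqrt{mn}/k)^{1/3}.$$

Now let $J=\lceil k_*\rceil$. The first bound gives

$$\sum_{j\le J}\rho_j\le C\log^4(2m)\,k_*n^{-1/3}\qquad\text{and}\qquad\rho_J\le C\log^4(2m)\,n^{-1/3}.$$

By (V3) and the spectral theorem, $\rho_{J+j}\le e^{-cj/k_*}\rho_J$. The remaining terms therefore sum to at most $Ck_*\rho_J$. Since $k_*n^{-1/3}=m^{1/2}n^{7/6}$, the second bound follows. □
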